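# A Sharp Second-Order Diffusion Approximation for Linear Temporal-Difference Learning under Markovian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear TD(0) with stepsize $\alpha$ and Markovian data has a known stochastic differential equation (SDE) model, whose weak error is $O(\alpha)$ for stopped processes on a finite time interval. We add an explicit affine term to its drift and prove a weak error of order $(\alpha\tau)^2/\lambda$, where $\tau$ is the mixing time and $\lambda$ the contraction rate. The bound needs no stopping and applies to smooth functionals of the whole trajectory. Its constant depends on neither the horizon nor the dimension. Rewards need only three moments; with $p\in[2,3)$ moments the order is $p-1$. We also prove a converse: under correlated noise, no time-homogeneous Markov process on the parameter space has weak order above two, and an error of order $(\alpha\tau)^2$ is unavoidable in the worst case.

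## 1. Introduction and related work

Temporal-difference (TD) learning estimates the value of a policy from a single trajectory (Sutton, 1988). With linear features, its mean behavior follows the ODE $\dot\theta=b-A\theta$ (Tsitsiklis and Van Roy, 1997). Finite-time analyses bound the size of the remaining error (Bhandari et al., 2018; Srikant and Ying, 2019; Mitra, 2024). To describe its distribution, Forzo, Monzio Compagnoni, Russo and Pacchiano (2026) proposed the SDE

$$d\Theta^0_t=(b-A\Theta^0_t)\,dt+\sqrt\alpha\,B(\Theta^0_t)\,dW_t,\qquad BB^\top=\Gamma, \tag{1}$$

where $\Gamma$ is the long-run covariance of the TD noise. Their main theorem assumes finitely many states and bounded rewards. It bounds the weak error at a single time $k\alpha\le T$ by $C_{T,R}\,\alpha$, with both processes stopped on leaving a ball of radius $R$.

The diffusion term itself changes smooth expectations by only $O(\alpha)$. A first-order bound therefore cannot certify that the noise is modeled correctly, as Li and Wang (2022) point out for stochastic gradient descent (SGD). For SGD with independent data, second-order models are due to Li, Tai and E (2017, 2019), and uniform-in-time estimates to Feng et al. (2020) and Li and Wang (2022). X. Wang et al. (2025) compare path functionals of scalar SGD with those of an Ornstein–Uhlenbeck process, again for independent data. Outside learning, Mori et al. (2025) analyze a drift-corrected diffusion for inertial Langevin dynamics.

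Under Markovian noise, the stationary mean is known to have a bias of order $\alpha$ (Lauand and Meyn, 2022; Huo et al., 2023; Allmeier and Gast, 2024). Recent work also gives quantitative Gaussian approximations (Kong and Srikant, 2026; Z. Wang et al., 2026; Zhang and Xie, 2026; Seo, 2026). These reach the Wasserstein rate $\sqrt\alpha$ for the rescaled last iterate, which is order $\alpha$ on the original scale. They allow rougher test functions than ours, but do not resolve the next order. We know of no earlier second-order SDE model for TD under Markovian noise, and of no lower bound covering all Markov models.

**Contributions.** Theorem 3.2 raises the weak order from one to two. It also removes the stopping and the finite horizon, treats path functionals, and allows general state spaces and unbounded rewards. Theorem 3.3 shows that no time-homogeneous Markov model has a higher order. Proposition 3.4 shows that our bound has the right joint dependence on $\alpha$, $\tau$ and $\lambda$. As consequences, we find the leading error of (1) and approximate iterate averages of length $o(\alpha^{-4})$ at their fluctuation scale.

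## 2. Assumptions and problem setting

**Markov reward process.** A fixed policy induces a Markov chain $(S_k)$ on a standard Borel space, with kernel $P$ and invariant law $\mu$. Put $Z_k=(S_k,S_{k+1},R_{k+1})$ and $\mathcal F_k=\sigma(S_0,Z_0,\dots,Z_{k-1})$. Given $\mathcal F_k$, the pair $(S_{k+1},R_{k+1})$ is drawn from a fixed kernel evaluated at $S_k$. The law of $S_0$ is arbitrary, and $\mathbb E_\mu$ denotes expectation when $S_0\sim\mu$.

**Temporal-difference learning.** Fix features $\phi$ with values in $\mathbb R^d$, a discount $\gamma\in[0,1)$ and a deterministic $\theta_0$. For $z=(s,s',r)$ set
$$\hat A(z)=\phi(s)(\phi(s)-\gamma\phi(s'))^\top,\qquad H(\theta,z)=r\phi(s)-\hat A(z)\theta .$$
The algorithm is $\theta_{k+1}=\theta_k+\alpha H(\theta_k,Z_k)$. Its mean field is $h(\theta)=\mathbb E_\mu H(\theta,Z_0)=b-A\theta$, and its centered noise is $g_\theta=H(\theta,\cdot)-h(\theta)$.

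**Assumptions.**

- **(A1)** For some integer $\tau\ge1$, $\sup_s\|P^\tau(s,\cdot)-\mu\|_{\rm TV}\le1/4$.
- **(A2)** $\|\phi\|\le1$, and $\sup_s\mathbb E[|R_1|^p\mid S_0=s]<\infty$ for some $p\ge2$.
- **(A3)** All eigenvalues of $A$ have positive real part.

Features bounded by $K$ reduce to (A2) on replacing $(\phi,\theta,\alpha)$ by $(\phi/K,K\theta,K^2\alpha)$. The assumptions of Forzo et al. thus imply ours for every $p$.

Let $\theta^\star=A^{-1}b$, and let $\lambda$ be the smallest eigenvalue of $(A+A^\top)/2$. Cauchy–Schwarz gives $v^\top Av\ge(1-\gamma)\mathbb E_\mu(\phi(S_0)^\top v)^2$, and the right side vanishes only if $Av=0$. Hence $0<\lambda\le2$.

Choose $\sigma\ge1$ with $\sup_s\mathbb E[\|H(\theta^\star,Z_0)\|^p\mid S_0=s]\le\sigma^p$, and write
$$\langle\theta\rangle=(\sigma^2+\|\theta-\theta^\star\|^2)^{1/2}.$$
Throughout, $C$, $c_p$ and $c_p'$ are positive constants that **depend only on $p$**. The value of $C$ may change from line to line.

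## 3. From the TD recursion to a second-order SDE

We seek an SDE whose trajectory, sampled at the times $k\alpha$, matches the law of $(\theta_k)$ to second order.

**Main challenges.** The iterate is correlated with the next observation. This correlation contributes to both the drift and the covariance, and one-step moment matching misses it. A path functional also sees the recent iterates, which carry information about the current state of the chain. Finally, all errors must be summable over an unbounded horizon.

**Approach.** We replace TD steps by SDE steps one at a time, as in Lindeberg's method and in Talay and Tubaro (1990). In each replacement, we expand the dependence on the recent past along frozen copies of the trajectory. The leading terms are exactly the SDE coefficients below. Mixing and contraction make the other terms summable.

| Work | Markovian data | Weak order | Uniform in time | Path functionals |
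|---|---|---|---|---|
| Li, Tai and E (2019) | no | 2 | no | no |
| Li and Wang (2022) | no | 2 | yes | no |
| Forzo et al. (2026) | yes | 1 | no | no |
| This paper ($p\ge3$) | yes | 2 | yes | yes |

*Table 1. Weak approximation theorems for SDE models. The first two concern SGD and allow nonlinear drifts.*

**Effective covariance and drift.** With $\Sigma_m(\theta)=\mathbb E_\mu[g_\theta(Z_0)g_\theta(Z_m)^\top]$, define
$$\Gamma(\theta)=\Sigma_0(\theta)+\sum_{m\ge1}\big(\Sigma_m(\theta)+\Sigma_m(\theta)^\top\big),$$
$$\beta(\theta)=\tfrac12Ah(\theta)-\sum_{m\ge1}\mathbb E_\mu\big[(\hat A(Z_m)-A)\,g_\theta(Z_0)\big].$$
The first term of $\beta$ is the discretization correction of Li, Tai and E (2017). The second is a memory term of the kind found in cumulant expansions for random linear equations (van Kampen, 1974). The vector $\alpha A^{-1}\beta(\theta^\star)$ is the leading stationary bias studied by Huo et al. (2023).

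**The SDE model.** Let $B$ be an affine map with $BB^\top=\Gamma$, and put $h_k(\theta)=\mathbb EH(\theta,Z_k)$. Our model is

$$d\Theta_t=\big(h_{\lfloor t/\alpha\rfloor}(\Theta_t)+\alpha\beta(\Theta_t)\big)\,dt+\sqrt\alpha\,B(\Theta_t)\,dW_t,\qquad\Theta_0=\theta_0. \tag{2}$$

If $S_0\sim\mu$, then $h_k=h$ and (2) is time-homogeneous. The coefficients are Lipschitz, so the solution is unique and its law depends on $B$ only through $\Gamma$. The affine factorization is an idea of Forzo et al., and we recheck it under our assumptions.

**Proposition 3.1 (Coefficients and moments).** *Assume (A1)–(A3). The series above converge, an affine factor $B$ exists, and*
$$\|\beta(\theta)\|\le C\tau\langle\theta\rangle,\qquad\operatorname{tr}\Gamma(\theta)\le C\tau\langle\theta\rangle^2 .$$
*If $\alpha\tau\le c_p\lambda$, then $\mathbb E\langle\theta_k\rangle^p+\mathbb E\langle\Theta_t\rangle^p\le C\langle\theta_0\rangle^p$ for all $k$ and $t$.*

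The proof is in Appendix B.

**Test functionals.** Let $F:(\mathbb R^d)^{N+1}\to\mathbb R$ be of class $C^3$. Fix any probability vector $(\pi_0,\dots,\pi_N)$ and put $w(y)=\sum_i\pi_i\langle y_i\rangle$. For $\mathbf i\in\{0,\dots,N\}^r$ let $\operatorname{diam}\mathbf i=\max_a i_a-\min_a i_a$, and define
$$[F]_{\mathbf i}=\sup_y\frac{\|\partial_{i_1}\cdots\partial_{i_r}F(y)\|}{w(y)^{(p-r)_+}},\qquad |F|_p=\sum_{r=1}^3\ \sum_{\mathbf i\in\{0,\dots,N\}^r}e^{-\lambda\alpha\operatorname{diam}(\mathbf i)/4}\,[F]_{\mathbf i}.$$
Here $\partial_i$ is the derivative in $y_i\in\mathbb R^d$, and multilinear forms carry the operator norm. The exponential factor discounts interactions between distant times.

For $F(y)=\varphi(y_k)$ and $\pi_k=1$, the seminorm reduces to
$$|\varphi|_p=\sum_{r=1}^3\sup_\theta\frac{\|\nabla^r\varphi(\theta)\|}{\langle\theta\rangle^{(p-r)_+}} .$$
This does not depend on $k$, and it is finite for all polynomials of degree at most $p$.

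**Theorem 3.2 (Second-order weak approximation).** *Assume (A1)–(A3) and $\alpha\tau\le c_p\lambda$. For every law of $S_0$, every $\theta_0$, every $N$ and every $F$ with $|F|_p<\infty$,*
$$\big|\mathbb EF(\theta_0,\theta_1,\dots,\theta_N)-\mathbb EF(\Theta_0,\Theta_\alpha,\dots,\Theta_{N\alpha})\big|\le C\,\frac{(\alpha\tau)^{\min(p-1,2)}}{\lambda}\,\langle\theta_0\rangle^p\,|F|_p .$$
*In particular, for $p\ge3$,*
$$\sup_{k\ge0}\big|\mathbb E\varphi(\theta_k)-\mathbb E\varphi(\Theta_{k\alpha})\big|\le C\,\frac{(\alpha\tau)^2}{\lambda}\,\langle\theta_0\rangle^p\,|\varphi|_p .$$

No nondegeneracy of $\Gamma$ is required. Appendix C contains the proof.

### 3.1 Consequences: optimality and fluctuations

One might hope to gain another order by adding further corrections or jumps. The memory of the data rules this out.

Let $Q_k\varphi(\theta)=\mathbb E_\mu\varphi(\theta_k)$ for TD started at $\theta_0=\theta$. For any Markov kernel $\Pi$ on $\mathbb R^d$ define
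$$\operatorname{err}_k(\Pi)=\sup_{\theta}\ \sup_{|\varphi|_p\le1}\frac{|\Pi^k\varphi(\theta)-Q_k\varphi(\theta)|}{\langle\theta\rangle^p},$$
with value $+\infty$ if one of the integrals does not exist. Every time-homogeneous Markov model, sampled at multiples of $\alpha$, gives such a kernel. The kernel may depend arbitrarily on $\alpha$ and on the problem. For the kernel of (2) and $p\ge3$, Theorem 3.2 gives $\sup_k\operatorname{err}_k\le C(\alpha\tau)^2/\lambda$.

**Theorem 3.3 (No Markov model has higher order).** *Let $p\ge3$ and $S_0\sim\mu$.*

*(i) Consider any problem satisfying (A1)–(A3) for which $v^\top\Sigma_m(\theta)v\ne0$ for some $m\ge1$, $\theta$ and $v$. There is a problem-dependent $c>0$ such that, for all small $\alpha$ and every kernel $\Pi$,*
$$\max_{k\le m+1}\operatorname{err}_k(\Pi)\ge c\,\alpha^2 .$$

*(ii) For every integer $\tau\ge2$ and every $\lambda\in(0,1]$ there is a two-state problem with these parameters and $d=\sigma=1$ for which the following holds. If $\alpha\tau\le c_p\lambda$ and $\tau\le k\le1/(\lambda\alpha)$, then every kernel $\Pi$ satisfies*
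$$\max\{\operatorname{err}_k(\Pi),\operatorname{err}_{2k}(\Pi)\}\ge c_p'\,(\alpha\tau)^2 .$$

For the model (2), the factor $1/\lambda$ and the loss of order below three moments are also necessary.

**Proposition 3.4 (Sharpness of Theorem 3.2).** *Let $\theta_0=0$ and $S_0\sim\mu$.*

*(i) In the problem of Theorem 3.3(ii), with $\alpha\tau\le c_p\lambda$,*
$$\lim_{k\to\infty}\big(\mathbb E\theta_k^3-\mathbb E\Theta_{k\alpha}^3\big)\ge\frac{(\alpha\tau)^2}{48\lambda}.$$

*(ii) For $2\le p<3$ and each small $\alpha$, there is a problem with $d=\tau=\lambda=\sigma=1$ in which*
$$\lim_{k\to\infty}\big(\mathbb E\cos\theta_k-\mathbb E\cos\Theta_{k\alpha}\big)\ge\frac{\alpha^{p-1}}{200}.$$

Both results are proved in Appendix D. We next return to the model (1).

**Corollary 3.5 (Exact order of the uncorrected model).** *Under the assumptions of Theorem 3.2, the solution of (1) started at $\theta_0$ satisfies*
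$$\sup_k|\mathbb E\varphi(\theta_k)-\mathbb E\varphi(\Theta^0_{k\alpha})|\le C\,\frac{\alpha\tau}{\lambda}\,\langle\theta_0\rangle^p|\varphi|_p .$$
*Suppose also that $p\ge3$ and $S_0\sim\mu$, and let $\bar\theta_t$ solve the ODE from $\theta_0$. For a fixed problem and a fixed $\theta_0$, uniformly in $k$,*
$$\mathbb E\theta_k-\mathbb E\Theta^0_{k\alpha}=\alpha\int_0^{k\alpha}e^{-A(k\alpha-t)}\beta(\bar\theta_t)\,dt+O(\alpha^2). \tag{3}$$

So (1) is valid for all time with only two reward moments. Under the conditions of (3), its order is exactly one whenever $\beta(\theta_0)\ne0$ or $\beta(\theta^\star)\neq0$.

Theorem 3.2 uses only three derivatives and discounts distant times. It therefore stays informative after rescaling.

**Corollary 3.6 (Fluctuations of iterates and averages).** *Assume the conditions of Theorem 3.2 with $p=3$. Let $\vartheta\in\mathbb R^d$, and let $f\in C^3$ have its first three derivatives bounded by $1$. For every $k\ge0$,*
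$$\Big|\mathbb Ef\Big(\tfrac{\theta_k-\vartheta}{\sqrt{\alpha\tau/\lambda}}\Big)-\mathbb Ef\Big(\tfrac{\Theta_{k\alpha}-\vartheta}{\sqrt{\alpha\tau/\lambda}}\Big)\Big|\le C\langle\theta_0\rangle^3\sqrt{\lambda\alpha\tau},$$
*and for every $n\ge1$,*
$$\Big|\mathbb Ef\Big(\sum_{i=k+1}^{k+n}\tfrac{\theta_i-\vartheta}{\sqrt n}\Big)-\mathbb Ef\Big(\sum_{i=k+1}^{k+n}\tfrac{\Theta_{i\alpha}-\vartheta}{\sqrt n}\Big)\Big|\le C\langle\theta_0\rangle^3\,\frac{\tau^2}{\lambda}\Big(\alpha^2\sqrt n+\frac\alpha\lambda+\frac1{\lambda^2\sqrt n}\Big).$$

For a fixed problem, the last bound tends to zero when $n\to\infty$ and $n\alpha^4\to0$. By (3), the model (1) already fails for $n\gg\alpha^{-2}$ if $\beta(\theta^\star)\ne0$. Both corollaries are proved in Appendix E.

## 4. Scope and conclusion

One affine correction turns the TD diffusion into a second-order model of the entire trajectory. The guarantee holds for all horizons and dimensions under the condition $\alpha\tau\le c_p\lambda$. When the noise is correlated, no time-homogeneous Markov process on the parameter space has a higher order.

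**Limitations and extensions.** We use bounded features, uniform ergodicity, linear updates and smooth test functionals. Theorem 3.3 concerns accuracy over all starting points. It does not cover models with hidden variables or time-dependent kernels. We prove that the factor $1/\lambda$ is necessary for (2), but not for every Markov model.

## Impact statement

The results are mathematical and involve no data or deployed system. They indicate when an SDE calculation can be trusted as a description of TD learning.

## References

- Allmeier, S. and Gast, N. (2024). Computing the bias of constant-step stochastic approximation with Markovian noise. *NeurIPS*.
- Bhandari, J., Russo, D. and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Feng, Y., Gao, T., Li, L., Liu, J.-G. and Lu, Y. (2020). Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. *Commun. Math. Sci.*; arXiv:1902.00635.
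- Forzo, M., Monzio Compagnoni, E., Russo, A. and Pacchiano, A. (2026). A diffusion approximation for temporal-difference learning with linear features under Markovian noise. arXiv:2606.18183.
- Huo, D., Chen, Y. and Xie, Q. (2023). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *SIGMETRICS*.
- Kong, S. T. and Srikant, R. (2026). Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.
- Lauand, C. K. and Meyn, S. (2022). Bias in stochastic approximation cannot be eliminated with averaging. *Allerton*.
- Li, L. and Wang, Y. (2022). On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.
- Li, Q., Tai, C. and E, W. (2017). Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*.
- Li, Q., Tai, C. and E, W. (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. *JMLR* 20.
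- Mitra, A. (2024). A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476.
- Mori, Y., Sintavanuruk, C. and Van, T.-S. P. (2025). Error analysis of an acceleration corrected diffusion approximation of Langevin dynamics with background flow. arXiv:2512.00685.
- Seo, J. (2026). Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.
- Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.
- Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.
- Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
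- van Kampen, N. G. (1974). A cumulant expansion for stochastic linear differential equations. *Physica* 74.
- Wang, X., Kasprzak, M. J., Negrea, J., Bourguin, S. and Huggins, J. H. (2025). Quantitative error bounds for scaling limits of stochastic iterative algorithms. arXiv:2501.12212.
- Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y. and Maguluri, S. T. (2026). Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
- Zhang, Y. and Xie, Q. (2026). Gaussian approximation in Wasserstein-p: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.

## Appendix A. Notation and roadmap

| Symbol | Meaning |
|---|---|
| $\varepsilon=\alpha\tau$ | stepsize accumulated over one mixing time |
| $\omega=\min(p-2,1)$ | the weak order is $1+\omega$ |
| $\rho_m=2^{-m/\tau}$ | mixing envelope |
| $\eta=\lambda\alpha/2$ | contraction per step |

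We take $c_p$ small enough that $\varepsilon\le c_p\lambda$ implies $\varepsilon\le\min(\lambda,1/4)$ and $e^{3\eta m}\le\rho_m^{-1/2}$ for all $m\ge0$. The latter is possible because $3\eta\tau\le6c_p$. Lemma B.3 decreases $c_p$ further.

Appendix B writes both processes as linear systems and proves Proposition 3.1. Appendix C proves Theorem 3.2, Appendix D the lower bounds, and Appendix E the corollaries.

## Appendix B. Preliminaries

Identify a parameter $\theta$ with the *point* $x=(\theta-\theta^\star,\sigma)\in\mathbb R^{d+1}$, so that $\|x\|=\langle\theta\rangle$. Identify an increment $v\in\mathbb R^d$ with the *direction* $(v,0)$. Let $\mathcal M$ be the space of $(d+1)\times(d+1)$ matrices with zero last row, with the operator norm. Set
$$M_k=\begin{pmatrix}-\hat A(Z_k)&H(\theta^\star,Z_k)/\sigma\\0&0\end{pmatrix},\qquad\bar M=\mathbb E_\mu M_0=\begin{pmatrix}-A&0\\0&0\end{pmatrix},\qquad D_k=M_k-\bar M .$$
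Then $M_kx=H(\theta,Z_k)$ and $D_kx=g_\theta(Z_k)$. TD becomes $x_{k+1}=x_k+\delta_k$ with $\delta_k=\alpha M_kx_k$.

By (A1), the Dobrushin coefficient of $P^\tau$ is at most $1/2$, so $\sup_s\|P^m(s,\cdot)-\mu\|_{\rm TV}\le2\rho_m$. Together with (A2), this gives
$$\mathbb E[\|M_k\|^p\mid\mathcal F_k]\le3^p,\qquad\|\mathbb E[D_k\mid\mathcal F_j]\|\le C\rho_{k-j}\quad(j\le k). \tag{B.1}$$
For a bilinear form $q$ on $\mathcal M$, let $\mathcal C_m(q)=\mathbb E_\mu q(D_m,D_0)$. Also let $J=\sum_{m\ge1}\mathbb E_\mu[D_mD_0]$. Conditioning on $\mathcal F_1$ when $m\ge1$, and using $\rho_{m-1}\le2\rho_m$, we obtain
$$|\mathcal C_m(q)|\le C\rho_m\|q\|,\qquad\|J\|\le C\tau . \tag{B.2}$$

**Lemma B.1 (Affine factor).** *There are finitely many $B_\ell\in\mathcal M$ such that, for every symmetric bilinear form $q$,*
$$\sum_\ell q(B_\ell,B_\ell)=\mathcal C_0(q)+2\sum_{m\ge1}\mathcal C_m(q). \tag{B.3}$$
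*Moreover, $\sum_\ell\|B_\ell v\|^2\le C\tau\|v\|^2$ for all $v\in\mathbb R^{d+1}$.*

*Proof.* By (B.2), the right side of (B.3) equals $\lim_n n^{-1}\mathbb E_\mu q(\sum_{k<n}D_k,\sum_{k<n}D_k)$. It is thus the pairing of $q$ with a limit of covariance tensors on $\mathcal M$. This limit is positive semidefinite, so it has the form $\sum_\ell B_\ell\otimes B_\ell$. For the last claim, take $q(M,M')=(Mv)^\top M'v$ and use (B.2). ∎

Taking $q(M,M')=(v^\top Mx)(v^\top M'x)$ shows that the matrix $B(\theta)$ with columns $B_\ell x$ satisfies $BB^\top=\Gamma$. Also $\beta(\theta)=(J-\bar M^2/2)x$. This proves the first part of Proposition 3.1, and (2) becomes
$$dX_t=L_{\lfloor t/\alpha\rfloor}X_t\,dt+\sqrt\alpha\sum_\ell B_\ell X_t\,dW^\ell_t,\qquad L_k=\mathbb EM_k+\alpha\big(J-\tfrac12\bar M^2\big).$$
By (B.1) and (B.2),
$$\|L_k-\bar M\|\le C(\rho_k+\varepsilon). \tag{B.4}$$
We take $W$ independent of the data. For real $0\le s\le t$, let $\Phi_{s,t}$ be the random solution matrix of this SDE from time $s\alpha$ to time $t\alpha$. It has moments of all orders, and it maps points to points and directions to directions.

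The next lemma is a multiscale version of the usual device of conditioning one mixing time back (Bhandari et al., 2018; Srikant and Ying, 2019).

**Lemma B.2 (Decoupling).** *Let $Y_0,\dots,Y_j$ be adapted and integrable, with values in a finite-dimensional normed space. Suppose that*
$$\mathbb E\|Y_l-Y_i\|\le\Lambda\rho_{j-i}^{-1/2}\qquad\text{whenever }0\le i\le l\le j\text{ and }l-i\le\tau .$$
*Let $\psi(y,s)$ be measurable, linear in $y$, and bounded in absolute value by $K\|y\|$. Then*
$$\Big|\mathbb E\psi(Y_j,S_j)-\mathbb E\!\int\!\psi(Y_j,s)\,\mu(ds)\Big|\le CK\big(\rho_j\,\mathbb E\|Y_0\|+\Lambda\big).$$

*Proof.* If $Y_j$ is replaced by an $\mathcal F_i$-measurable variable $Y$, conditioning on $\mathcal F_i$ bounds the left side by $4K\rho_{j-i}\mathbb E\|Y\|$. Put $j_t=(j-t\tau)_+$ and write $Y_j=Y_0+\sum_{t\ge0}(Y_{j_t}-Y_{j_{t+1}})$. The $t$-th increment contributes at most $4K\,2^{-t}\Lambda\,2^{(t+1)/2}$, which is summable in $t$. ∎

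**Lemma B.3 (Moments and contraction).** *If $\varepsilon\le c_p\lambda$, then $\mathbb E\|x_k\|^p\le2\|x_0\|^p$ for all $k$. With $p'=\max(p,3)$, every point $x$ and direction $v$ satisfy*
$$\|\Phi_{s,t}x\|_{L^{p'}}\le C\|x\|,\qquad\|\Phi_{s,t}v\|_{L^{p'}}\le Ce^{-\eta(t-s)}\|v\| .$$

*Proof.* Let $V(x)=\|x\|^p$. At a point $x$, Young's inequality gives
$$\nabla V(x)\cdot\bar Mx\le-p\lambda\|x\|^{p-2}(\|x\|^2-\sigma^2)\le-2\lambda\big(V(x)-\sigma^p\big). \tag{B.5}$$

For TD we argue by induction, in the spirit of Mitra (2024). Put $V_j=\mathbb EV(x_j)$ and suppose $V_j\le2V_0$ for $j\le k$. By (B.1), $\|x_l-x_i\|_{L^p}\le6\varepsilon\|x_0\|$ when $i\le l\le k$ and $l-i\le\tau$. For these indices, Hölder's inequality shows that the linear forms $Y_j(M)=\nabla V(x_j)\cdot Mx_j$ satisfy $\mathbb E\|Y_l-Y_i\|\le C\varepsilon V_0$.

Lemma B.2 with $\psi(Y,s)=\mathbb E[Y(D_0)\mid S_0=s]$ now gives $|\mathbb EY_j(D_j)|\le C(\rho_j+\varepsilon)V_0$ for $j\le k$. The remainder in the first-order Taylor expansion of $V(x_j+\delta_j)$ has mean at most $C\alpha^2V_0$. Using (B.5) and $\sigma^p\le V_0$, we get
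$$V_{j+1}-V_0\le(1-2\alpha\lambda)(V_j-V_0)+C\alpha(\rho_j+\varepsilon)V_0\qquad(j\le k).$$
Hence $V_{k+1}\le(1+C\varepsilon+C\varepsilon/\lambda)V_0\le2V_0$ when $c_p$ is small.

For the SDE, let $V=\|\cdot\|^{p'}$, for which (B.5) holds with $p'$ in place of $p$. Itô's formula, Lemma B.1 and (B.4) give
$$\tfrac{d}{dt}\mathbb EV(X_t)\le\mathbb E[\nabla V(X_t)\cdot\bar MX_t]+C(\rho_{\lfloor t/\alpha\rfloor}+\varepsilon)\,\mathbb EV(X_t).$$
For points, the first term is bounded by (B.5). For directions, it is at most $-p'\lambda\,\mathbb EV(X_t)$. Choose $c_p$ so that $C\varepsilon\le\lambda$ in this display. Since $\int_0^\infty\rho_{\lfloor t/\alpha\rfloor}\,dt\le C\varepsilon$, Grönwall's inequality gives both bounds. ∎

This completes the proof of Proposition 3.1.

**Lemma B.4 (One SDE step).** *For a point $x$, let $\Delta=\Phi_{k,k+1}x-x$. For every symmetric bilinear form $T$ on directions,*
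$$\|\Delta\|_{L^p}\le C\alpha\sqrt\tau\,\|x\|,\qquad\|\mathbb E\Delta-\alpha(\mathbb EM_k)x-\alpha^2Jx\|\le C\alpha^2(\rho_k+\varepsilon)\|x\|,$$
$$\Big|\mathbb ET[\Delta,\Delta]-\alpha^2T[\bar Mx,\bar Mx]-\alpha^2\sum_\ell T[B_\ell x,B_\ell x]\Big|\le C\alpha^2\sqrt\tau\,(\rho_k+\varepsilon)\|T\|\|x\|^2 .$$

*Proof.* Start $X$ from $x$ at time $k\alpha$. The Burkholder–Davis–Gundy inequality for the Euclidean norm has a dimension-free constant. With Lemmas B.1 and B.3, it gives $\|X_t-x\|_{L^p}\le C\alpha\sqrt\tau\|x\|$ throughout the step.

Next, $\mathbb E\Delta=(e^{\alpha L_k}-I)x$. Expanding the exponential and using (B.4) to replace $L_k^2$ by $\bar M^2$ proves the second bound.

Finally, let $\Delta_0=\alpha\bar Mx+\sqrt\alpha\sum_\ell B_\ell x\,(W^\ell_{(k+1)\alpha}-W^\ell_{k\alpha})$. With integrals taken over the step,
$$\Delta-\Delta_0=\int(L_kX_t-\bar Mx)\,dt+\sqrt\alpha\sum_\ell\int B_\ell(X_t-x)\,dW^\ell_t .$$
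Its $L^2$ norm is at most $C\alpha(\rho_k+\varepsilon)\|x\|$. The two terms subtracted in the third bound sum to $\mathbb ET[\Delta_0,\Delta_0]$. Apply Cauchy–Schwarz to $T[\Delta-\Delta_0,\Delta+\Delta_0]$. ∎

## Appendix C. How the second-order approximation is obtained

This appendix proves Theorem 3.2. We regard $F$ as a function of points and write $\mathsf F=\|x_0\|^p|F|_p$.

### C.1 Replacing one step at a time

Fix $0\le k<N$ and put $n=k+1$. For points $y_0,\dots,y_n$ define
$$G(y_0,\dots,y_n)=\mathbb EF(y_0,\dots,y_n,\Phi_{n,n+1}y_n,\dots,\Phi_{n,N}y_n),$$
$$\mathcal E_k=\mathbb E\big[G(x_0,\dots,x_k,x_{k+1})-G(x_0,\dots,x_k,\Phi_{k,k+1}x_k)\big].$$
Thus $\mathcal E_k$ compares switching from TD to the SDE at step $k+1$ with switching at step $k$. All expectations are finite because $F$ has growth of degree at most $p$. The flow property and the independence of Brownian increments give
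$$\mathbb EF(x_0,\dots,x_N)-\mathbb EF(X_0,\dots,X_{N\alpha})=\sum_{k<N}\mathcal E_k . \tag{C.1}$$

### C.2 Derivative estimates

Let $\tilde w(y)=\sum_{l=0}^N\pi_l\|y_{l\wedge n}\|$. The flow is linear and has all moments, so we may differentiate $G$ three times under the expectation. For $\mathbf i\in\{0,\dots,n\}^r$ with $1\le r\le3$, Hölder's inequality and Lemma B.3 give
$$\|\partial_{i_1}\cdots\partial_{i_r}G(y)\|\le C\,\tilde w(y)^{(p-r)_+}\sum_{\mathbf l:\ \mathbf l\wedge n=\mathbf i}[F]_{\mathbf l}\prod_{a=1}^re^{-\eta(l_a-n)_+}, \tag{C.2}$$
where $\mathbf l\wedge n$ is the componentwise minimum.

Define
$$\kappa_k=\sum_{r=1}^3\sum_{\mathbf l\in\{0,\dots,N\}^r}[F]_{\mathbf l}\prod_{a=1}^re^{-\eta|l_a-n|},\qquad K_k=\|x_0\|^p\kappa_k,\qquad u_i=\|x_0\|^p\sum_{l>i}[F]_{(i,l)}e^{-\eta(l-i)} .$$
Since $\sum_a|l_a-n|\ge\frac12\operatorname{diam}\mathbf l+\frac12|l_1-n|$, we have
$$K_k\le\mathsf F,\qquad\sum_kK_k\le\frac{C\,\mathsf F}{\lambda\alpha},\qquad\sum_iu_i\le\mathsf F . \tag{C.3}$$

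For $j\le k$, call a tuple of directions $\mathbf v=(v_0,\dots,v_n)$ a *$j$-variation* if $v_i=0$ for $i\le j$. Put $|\mathbf v|=\max_i\|v_i\|$. A change of the last coordinate alone is a $j$-variation for every $j\le k$.

If $l>j$, then $e^{-\eta(l-n)_+}\le e^{\eta(k-j)}e^{-\eta|l-n|}$. For $j$-variations, (C.2) therefore implies
$$|\nabla^rG(y)[\mathbf v_1,\dots,\mathbf v_r]|\le C\rho_{k-j}^{-1/2}\kappa_k\,\tilde w(y)^{(p-r)_+}\prod_a|\mathbf v_a|, \tag{C.4}$$
$$\big|(\nabla^2G(y+\mathbf v)-\nabla^2G(y))[\mathbf v_1,\mathbf v_2]\big|\le C\rho_{k-j}^{-1/2}\kappa_k\,(\tilde w(y)+|\mathbf v|)^{p-2-\omega}\,|\mathbf v|^\omega|\mathbf v_1||\mathbf v_2| . \tag{C.5}$$
For $p\ge3$, (C.5) follows from (C.4) with $r=3$ and the mean value theorem. For $p<3$, use (C.4) with $r=2,3$ and the inequality $\min(1,|\mathbf v|)\le|\mathbf v|^\omega$.

### C.3 Freezing the trajectory

For $j\le k$, let $\mathbf x^j=(x_{i\wedge j})_{0\le i\le n}$ be the TD path frozen at step $j$. For $i\le j$, the difference $\mathbf x^j-\mathbf x^i$ is an $i$-variation of size at most $\sum_{i\le l<j}\|\delta_l\|$. By (B.1) and Lemma B.3,
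$$\|x_j\|_{L^p}\le2\|x_0\|,\qquad\|\tilde w(\mathbf x^j)\|_{L^p}\le2\|x_0\|,\qquad\big\||\mathbf x^j-\mathbf x^i|\big\|_{L^p}\le6\alpha(j-i)\|x_0\| . \tag{C.6}$$
Define the following $\mathcal F_j$-measurable forms on $\mathcal M$:
$$a_j(M)=\partial_nG(\mathbf x^j)[Mx_j],\qquad q_j(M,M')=\partial_n^2G(\mathbf x^j)[Mx_j,M'x_j],$$
$$\tilde q_j(M,M')=q_j(M,M')+a_j(MM').$$

**Lemma C.1.** *Let $Y$ be any of $a$, $q$, $\tilde q$, and let $0\le i\le j\le k$.*

*(a) $\mathbb E\|Y_j\|\le CK_k$.*

*(b) $\mathbb E\|Y_j-Y_i\|\le C\varepsilon^\omega\lceil(j-i)/\tau\rceil\rho_{k-i}^{-1/2}K_k$. For $Y=a$, the factor $\varepsilon^\omega$ can be replaced by $\varepsilon$.*

*(c) For $j<k$, the $\mathcal F_{j+1}$-measurable form $\zeta_j(M)=a_{j+1}(M)-a_j(M)-\alpha\tilde q_j(M,M_j)$ satisfies*
$$\mathbb E\|\zeta_j\|\le C\rho_{k-j}^{-1/2}\Big(\alpha^{1+\omega}K_k+\alpha\sum_{l=j+1}^ku_l\Big).$$

*Proof.* Each bound below is a product of total degree $p$ in the variables controlled by (C.6). We take its expectation by Hölder's inequality.

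(a) Apply (C.4) to variations of the last coordinate, which are $k$-variations.

(b) By the triangle inequality we may assume $j-i\le\tau$. Put $\xi=|\mathbf x^j-\mathbf x^i|$ and $U=\tilde w(\mathbf x^i)+\|x_i\|+\xi$. By (C.4) and (C.5),
$$\|a_j-a_i\|\le C\rho_{k-i}^{-1/2}\kappa_k\,U^{p-1}\xi,\qquad\|q_j-q_i\|\le C\rho_{k-i}^{-1/2}\kappa_k\,\big(U^{p-\omega}\xi^\omega+U^{p-1}\xi\big).$$
Now use $\|U\|_{L^p}\le C\|x_0\|$ and $\|\xi\|_{L^p}\le6\varepsilon\|x_0\|$. The bound for $\tilde q$ follows by addition.

(c) The variation $\mathbf x^{j+1}-\mathbf x^j$ equals $\delta_j$ in every coordinate $l>j$. Put $U=\tilde w(\mathbf x^j)+\|x_j\|+\|\delta_j\|$, let $\|M\|\le1$, and split $Mx_{j+1}=Mx_j+M\delta_j$.

By (C.5),
$$\partial_nG(\mathbf x^{j+1})[Mx_j]=a_j(M)+\alpha q_j(M,M_j)+\sum_{l=j+1}^k\partial_l\partial_nG(\mathbf x^j)[\delta_j,Mx_j]$$
up to an error of at most $C\rho_{k-j}^{-1/2}\kappa_kU^{p-1-\omega}\|\delta_j\|^{1+\omega}$. By (C.2), the $l$-th term of the sum is at most $Ce^{\eta(k-j)}u_l\|x_0\|^{-p}U^{p-1}\|\delta_j\|$ in absolute value.

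By (C.4),
$$\partial_nG(\mathbf x^{j+1})[M\delta_j]=\alpha\,a_j(MM_j)$$
up to an error of at most $C\rho_{k-j}^{-1/2}\kappa_kU^{p-2}\|\delta_j\|^2$. Add the two expansions and use $\|\delta_j\|_{L^p}\le6\alpha\|x_0\|$. ∎

### C.4 Matching the two steps

Define
$$\mathcal R_k=\alpha^2\tau\big(\varepsilon^\omega+\rho_k^{1/4}\big)K_k+\alpha^2\sum_{m=1}^k\rho_m^{1/2}\sum_{l=k-m+1}^ku_l ,$$
and write $\simeq$ for equality up to an error of at most $C\mathcal R_k$. We show that $\mathcal E_k\simeq0$.

*Step 1: the SDE step.* Expand $G$ to second order in its last coordinate around $\mathbf x^k$, and apply Lemma B.4 conditionally on $\mathcal F_k$. By (C.5), the Taylor remainder has mean absolute value at most $C(\alpha\sqrt\tau)^{2+\omega}K_k\le C\alpha^2\tau\varepsilon^\omega K_k$. The errors from Lemma B.4 contribute at most $C\alpha^2\sqrt\tau(\rho_k+\varepsilon)K_k$. Using (B.3), we obtain
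$$\begin{aligned}\mathbb E\big[G(x_0,\dots,x_k,\Phi_{k,k+1}x_k)-G(\mathbf x^k)\big]\simeq{}&\alpha\,\mathbb Ea_k(\mathbb EM_k)+\alpha^2\,\mathbb E\Big[a_k(J)+\sum_{m\ge1}\mathcal C_m(q_k)\Big]\\&+\tfrac{\alpha^2}2\,\mathbb E\big[q_k(\bar M,\bar M)+\mathcal C_0(q_k)\big].\end{aligned} \tag{C.7}$$

*Step 2: the TD step.* The same expansion has a remainder of mean absolute value at most $C\alpha^{2+\omega}K_k$. Hence
$$\mathbb E\big[G(x_0,\dots,x_{k+1})-G(\mathbf x^k)\big]\simeq\alpha\,\mathbb Ea_k(M_k)+\tfrac{\alpha^2}2\,\mathbb Eq_k(M_k,M_k). \tag{C.8}$$

*Step 3: the quadratic term.* Apply Lemma B.2 at time $k$ to the forms $q_j$, with $\psi(q,s)=\mathbb E[q(M_0,M_0)\mid S_0=s]$. Lemma C.1 allows $\Lambda=C\varepsilon^\omega K_k$, so the error is at most $C(\rho_k+\varepsilon^\omega)K_k$. Therefore
$$\alpha^2\,\mathbb Eq_k(M_k,M_k)\simeq\alpha^2\,\mathbb E\big[q_k(\bar M,\bar M)+\mathcal C_0(q_k)\big]. \tag{C.9}$$

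*Step 4: the linear term.* The form $a_0$ is deterministic. Telescoping $a_k-a_0$ gives the identity
$$\mathbb Ea_k(M_k)-\mathbb Ea_k(\mathbb EM_k)=\mathbb E(a_0-a_k)(\mathbb ED_k)+\sum_{j<k}\mathbb E\zeta_j(D_k)+\alpha\sum_{j<k}\mathbb E\tilde q_j(D_k,M_j).$$
By (B.1) and Lemma C.1(b), the first term on the right has absolute value at most
$$C\varepsilon\lceil k/\tau\rceil\rho_k^{1/2}K_k\le C\alpha\tau\rho_k^{1/4}K_k .$$
For the second term, conditioning on $\mathcal F_{j+1}$ gives $|\mathbb E\zeta_j(D_k)|\le C\rho_{k-j}\mathbb E\|\zeta_j\|$, and Lemma C.1(c) applies. After multiplication by $\alpha$, both terms are $\simeq0$.

For the third term, fix $j<k$ and put $m=k-j$. Let $\psi_m(q,s)=\mathbb E[q(D_m,M_0)\mid S_0=s]$. By the Markov property,
$$\mathbb E\tilde q_j(D_k,M_j)=\mathbb E\psi_m(\tilde q_j,S_j).$$
Conditioning on $\mathcal F_1$ shows that $|\psi_m(q,s)|\le C\rho_m\|q\|$. Since $\mathbb E_\mu D_m=0$, the $\mu$-average of $\psi_m(q,\cdot)$ is $\mathcal C_m(q)$.

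Apply Lemma B.2 at time $j$. Because $\rho_{k-i}=\rho_m\rho_{j-i}$, Lemma C.1(b) allows $\Lambda=C\varepsilon^\omega\rho_m^{-1/2}K_k$. This yields
$$|\mathbb E\tilde q_j(D_k,M_j)-\mathbb E\,\mathcal C_m(\tilde q_j)|\le C\big(\rho_k+\varepsilon^\omega\rho_m^{1/2}\big)K_k .$$
By (B.2) and Lemma C.1, we also have
$$|\mathbb E\,\mathcal C_m(\tilde q_j-\tilde q_k)|\le C\varepsilon^\omega\lceil m/\tau\rceil\rho_m^{1/2}K_k,\qquad\sum_{m>k}|\mathbb E\,\mathcal C_m(\tilde q_k)|\le C\tau\rho_kK_k .$$
Summing over $m$, we find that $\sum_{j<k}\mathbb E\tilde q_j(D_k,M_j)$ differs from $\sum_{m\ge1}\mathbb E\,\mathcal C_m(\tilde q_k)$ by at most
$$C\big((k+\tau)\rho_k+\tau\varepsilon^\omega\big)K_k\le C\tau\big(\rho_k^{1/4}+\varepsilon^\omega\big)K_k .$$
By the definitions of $\tilde q_k$ and $J$, we have $\sum_{m\ge1}\mathcal C_m(\tilde q_k)=a_k(J)+\sum_{m\ge1}\mathcal C_m(q_k)$. We conclude that
$$\alpha\,\mathbb Ea_k(M_k)\simeq\alpha\,\mathbb Ea_k(\mathbb EM_k)+\alpha^2\,\mathbb E\Big[a_k(J)+\sum_{m\ge1}\mathcal C_m(q_k)\Big]. \tag{C.10}$$

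Substituting (C.9) and (C.10) into (C.8) gives the right side of (C.7). Thus $|\mathcal E_k|\le C\mathcal R_k$.

### C.5 Summing the errors

For fixed $m$, each $u_l$ occurs in $\mathcal R_k$ for at most $m$ values of $k$. By (C.3),
$$\sum_{k<N}\mathcal R_k\le C\,\mathsf F\Big(\frac{\alpha^2\tau\varepsilon^\omega}{\lambda\alpha}+\alpha^2\tau\sum_{k\ge0}\rho_k^{1/4}+\alpha^2\sum_{m\ge1}m\rho_m^{1/2}\Big)\le C\,\mathsf F\Big(\frac{\varepsilon^{1+\omega}}\lambda+\varepsilon^2\Big).$$
Since $\varepsilon\le1$ and $\lambda\le2$, this is at most $C\,\mathsf F\,\varepsilon^{1+\omega}/\lambda$. Together with (C.1), it proves Theorem 3.2. ∎

## Appendix D. Proof of the lower bounds

Testing the Chapman–Kolmogorov equation is a classical way to detect memory. We use a quantitative form of this test. Since $\theta_k$ is affine in $\theta_0$, the operators $Q_k$ preserve quadratic polynomials. This is why we need no regularity of $\Pi$.

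**Lemma D.1.** *Let $p\ge3$ and $\varepsilon\le c_p\lambda$, and let $\varphi\ge0$ be a quadratic polynomial. Suppose that $\operatorname{err}_j(\Pi)$, $\operatorname{err}_k(\Pi)$ and $\operatorname{err}_{j+k}(\Pi)$ are all at most $\chi\le1$. Then*
$$|Q_{j+k}\varphi(\theta)-Q_jQ_k\varphi(\theta)|\le C\chi\,\big(|\varphi|_p+|Q_k\varphi|_p\big)\langle\theta\rangle^p .$$

*Proof.* The function $V=\langle\cdot\rangle^p$ has $|V|_p\le C$. By Lemma B.3, $\Pi^jV\le Q_jV+C\chi V\le CV$. Now write
$$Q_{j+k}\varphi-Q_jQ_k\varphi=(Q_{j+k}-\Pi^{j+k})\varphi+\Pi^j(\Pi^k-Q_k)\varphi+(\Pi^j-Q_j)Q_k\varphi .$$
The three terms are bounded in absolute value by $\chi|\varphi|_pV$, $\chi|\varphi|_p\Pi^jV$ and $\chi|Q_k\varphi|_pV$, respectively. ∎

In proving Theorem 3.3 we may assume that the errors involved are at most $1$, since otherwise the claims are immediate.

**Proof of Theorem 3.3(i).** Fix $\theta$ and $v$, and take the smallest $m\ge1$ with $v^\top\Sigma_m(\theta)v\ne0$. Let $\varphi(y)=(v^\top(y-\theta))^2$.

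The operator $Q_{m+1}$ runs TD on a stationary stretch $Z_0,\dots,Z_m$. The operator $Q_1Q_m$ does the same with $Z_0$ replaced by an independent copy. Since $\|\hat A\|\le2$, in both cases
$$\theta_{m+1}-\theta=\alpha\sum_{i=0}^mH(\theta,Z_i)+O_{L^2}(\alpha^2).$$
Only the cross terms involving $Z_0$ differ, so
$$Q_{m+1}\varphi(\theta)-Q_1Q_m\varphi(\theta)=2\alpha^2\sum_{i=1}^mv^\top\Sigma_i(\theta)v+O(\alpha^3)=2\alpha^2v^\top\Sigma_m(\theta)v+O(\alpha^3).$$
The coefficients of $Q_m\varphi$ are polynomials in $\alpha$, so $|Q_m\varphi|_p$ stays bounded as $\alpha\to0$. Lemma D.1 with $(j,k)=(1,m)$ finishes the proof. ∎

**A two-state problem.** Take the states $1$ and $-1/2$, with $\mu=(1/3,2/3)$. At each step, the chain keeps its state with probability $\varsigma=1-1/\tau$ and otherwise redraws it from $\mu$. Its distance to $\mu$ after $\tau$ steps is at most $\frac23\varsigma^\tau\le\frac2{3e}<\frac14$, so (A1) holds.

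Let $\phi\equiv1$, $R_{k+1}=S_k$ and $\gamma=1-\lambda$. Then $A=\lambda$ and $\theta^\star=0$, we may take $\sigma=1$, and
$$\theta_{k+1}=a\theta_k+\alpha S_k,\qquad a=1-\alpha\lambda .$$
The law $\mu$ has mean $0$, second moment $1/2$ and third moment $1/4$. In a product of two or three states, any redraw between the first and last time isolates a centered factor. Hence, for $i\le j\le l$,
$$\mathbb E_\mu S_iS_l=\tfrac12\varsigma^{l-i},\qquad\mathbb E_\mu S_iS_jS_l=\tfrac14\varsigma^{l-i}. \tag{D.1}$$

**Proof of Theorem 3.3(ii).** Let $\varphi(\theta)=\theta^2$. Then $Q_k\varphi$ equals $a^{2k}\varphi$ plus a constant, so $|Q_k\varphi|_p\le|\varphi|_p\le4$.

The quantity $Q_{2k}\varphi(0)-Q_kQ_k\varphi(0)$ is twice the covariance between the contributions of the two halves of the data. By (D.1), it equals
$$\alpha^2\sum_{i,j=0}^{k-1}a^{k+i}\,a^{k-1-j}\,\varsigma^{1+i+j}\ \ge\ \alpha^2a^{3k}\,\varsigma\,\tau^2(1-\varsigma^k)^2\ \ge\ \frac{\varepsilon^2}{400}.$$
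The last step uses $a^k\ge4^{-\alpha\lambda k}\ge1/4$, $\varsigma\ge1/2$ and $\varsigma^k\le1/e$. Apply Lemma D.1 with $j=k$. ∎

**Proof of Proposition 3.4.** (i) In the two-state problem, (2) is a centered Ornstein–Uhlenbeck process, so $\mathbb E\Theta_t^3=0$. By (D.1),
$$\lim_k\mathbb E\theta_k^3=\frac{\alpha^3}4\sum_{i,j,l\ge0}a^{i+j+l}\varsigma^{\operatorname{diam}(i,j,l)}\ge\frac{\alpha^3}{4(1-a^3)(1-a\varsigma)^2}.$$
For the inequality we kept only the terms with $j,l\ge i$, for which $\operatorname{diam}(i,j,l)\le(j-i)+(l-i)$. The claim follows from $1-a^3\le3\alpha\lambda$ and $1-a\varsigma\le2/\tau$.

(ii) Take one state, $\phi=1$ and $\gamma=0$. Let the reward be $\pm1/\alpha$ with probability $\alpha^p/2$ each, and $0$ otherwise. Then $\mathbb E|R_1|^p=1$ and $\Gamma=\alpha^{p-2}$.

The solution of (2) is centered Gaussian with limiting variance $\alpha^{p-1}/(2+\alpha)$. As $\alpha\to0$,
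$$\lim_k\mathbb E\cos\Theta_{k\alpha}=1-\big(\tfrac14+o(1)\big)\alpha^{p-1}.$$
For TD, put $a=1-\alpha$ and use $1-\cos t\le t^2/2-t^4/25$ on $[0,1]$. This gives
$$\lim_k\mathbb E\cos\theta_k=\prod_{j\ge0}\big(1-\alpha^p(1-\cos a^j)\big)\ge1-\frac{\alpha^p}{2(1-a^2)}+\frac{\alpha^p}{25(1-a^4)} .$$
The right side is $1-(\frac14-\frac1{100}+o(1))\alpha^{p-1}$, which proves the claim. ∎

## Appendix E. Proof of the corollaries

**Proof of Corollary 3.5.** Drive (1) and (2) by the same Brownian motion, with the factor of Lemma B.1. The direction $Y_t=\Theta_t-\Theta_t^0$ starts at $0$ and solves
$$dY_t=\big(\bar MY_t+(L_{\lfloor t/\alpha\rfloor}-\bar M)X_t\big)dt+\sqrt\alpha\sum_\ell B_\ell Y_t\,dW_t^\ell .$$
Let $y(t)=\mathbb E\|Y_t\|^p$. Itô's formula, (B.4), Lemma B.3 and Hölder's inequality give, for small $c_p$,
$$y'\le-\tfrac{p\lambda}2\,y+C(\rho_{\lfloor t/\alpha\rfloor}+\varepsilon)\|x_0\|\,y^{1-1/p}.$$
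Consequently,
$$\|Y_t\|_{L^p}\le C\|x_0\|\int_0^te^{-\lambda(t-s)/2}(\rho_{\lfloor s/\alpha\rfloor}+\varepsilon)\,ds\le C\,\frac{\varepsilon}{\lambda}\,\|x_0\| .$$
In particular, $\mathbb E\langle\Theta^0_t\rangle^p\le C\|x_0\|^p$. The mean value theorem and Hölder's inequality now yield
$$|\mathbb E\varphi(\Theta_t)-\mathbb E\varphi(\Theta_t^0)|\le C\,\frac{\varepsilon}{\lambda}\,\|x_0\|^p|\varphi|_p .$$
Theorem 3.2 then gives the first claim.

For (3), note that $\mathbb E\Theta_t^0=\bar\theta_t$. Since $\beta$ is affine and $h_k=h$,
$$\mathbb E\Theta_t-\bar\theta_t=\alpha\int_0^te^{-A(t-s)}\beta(\mathbb E\Theta_s)\,ds .$$
We have just shown that $\mathbb E\Theta_s-\bar\theta_s=O(\alpha)$ uniformly in $s$. Since $\|e^{-At}\|\le e^{-\lambda t}$, replacing $\mathbb E\Theta_s$ by $\bar\theta_s$ on the right costs $O(\alpha^2)$. Finally, Theorem 3.2 with linear test functions gives $\mathbb E\theta_k-\mathbb E\Theta_{k\alpha}=O(\alpha^2)$ uniformly in $k$. ∎

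**Proof of Corollary 3.6.** Since $\varepsilon\le\lambda$, the first test function has $|\varphi|_3\le3(\lambda/\varepsilon)^{3/2}$.

For the average, $[F]_{\mathbf i}\le n^{-r/2}$ when all $r$ indices lie in $\{k+1,\dots,k+n\}$, and $[F]_{\mathbf i}=0$ otherwise. For $r\le3$ we have $\operatorname{diam}\mathbf i\ge\frac12\sum_a|i_a-i_1|$. Summing first over $i_2,\dots,i_r$ gives
$$|F|_3\le C\sum_{r=1}^3n^{1-r/2}(\lambda\alpha)^{1-r}=C\Big(\sqrt n+\frac1{\lambda\alpha}+\frac1{(\lambda\alpha)^2\sqrt n}\Big).$$
Both claims follow from Theorem 3.2. ∎
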